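# Bisection with Spherical Cones: The Price of a Lipschitz Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Evaluations of a Lipschitz continuous function of $n$ variables give a lower bound for its global minimum. We ask how many evaluations an algorithm needs in order to come within $\epsilon$ of the best bound that any $N$ evaluations could give. The norm is Euclidean, $n\ge2$ is fixed, and the known Lipschitz constant may be exact. Up to logarithmic factors, the least possible ratio of this number to $N$, in the worst case over functions, domains and $N$, is $\epsilon^{-\gamma_n}$, where
$$\gamma_n=\frac{\lfloor (n-1)^2/4\rfloor}{n-1}.$$
A deterministic bisection algorithm achieves this ratio on every compact domain, given evaluations in its convex hull. On the ball, no algorithm has a smaller exponent, even with randomisation. Thus the ratio is polylogarithmic for two variables. For three or more it is at least a power of $1/\epsilon$ on every convex body.

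**Key words.** Bisection, global optimisation, Lipschitz continuity, best possible algorithm, cover, localisation.

**Mathematics Subject Classifications (2020).** 90C26, 65K05, 68Q25, 52C17.

## 1. Introduction

The algorithms of Piyavskii and Shubert [10, 11], Mladineo [9] and Wood [12] bound a Lipschitz function from below by removing a cone beneath each evaluation. Zhang, Wood and Baritompa [15] studied ways of bringing the simplicial removal of multidimensional bisection closer to full spherical removal. In their trials, confirming a good solution could take much longer than finding it. This leads to the question of how efficiently spherical cones can be used at all. The natural standard, going back to Danilin [5], is an algorithm which knows the function and places its evaluations perfectly.

For one variable, Hansen, Jaumard and Lu [6] showed that if $N$ evaluations can bound the optimum to a given accuracy, then Piyavskii's algorithm needs at most $2N+1$. They left the multivariate case open. Bouttier et al. [3] and Bachoc, Cesari and Gerchinovitz [1] showed that, on regular domains, order
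$$\int_K (f(x)-\min f+\epsilon)^{-n}\,dx \tag{1}$$
evaluations suffice. When the Lipschitz constant is overestimated by a fixed factor, this number is also necessary, up to a logarithm [1]. Zhao [16], working on the cube with the maximum norm, removed the logarithm and needed the overestimate only near the optimisers.

With an exact constant, as for distance functions, (1) can be far too large [1]. For $f(x)=1-\|x\|$ on the unit ball, one evaluation gives a perfect lower bound, while (1) has order $\epsilon^{-(n-1)}$. So the ratio to the best possible algorithm which these results guarantee is no better than $\epsilon^{-(n-1)}$.

We determine the optimal exponent when the algorithm may fall short of the best bound by an amount of order $\epsilon$. Table I gives its first values.

*Table I. The exponent of $1/\epsilon$ in the ratio to the best possible algorithm*

| $n$ | 2 | 3 | 4 | 5 | 6 | 7 |
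|---|---|---|---|---|---|---|
| From (1) | 1 | 2 | 3 | 4 | 5 | 6 |
| Optimal, $\gamma_n$ | 0 | 1/2 | 2/3 | 1 | 6/5 | 3/2 |

In §2 we review bounding by cones and state the results. In §3 we prove a bisection theorem for points and balls, which is the main step. In §4 we turn it into an algorithm. We finish in §5 by showing that the exponent cannot be lowered.

## 2. A Review of Bounding by Cones

Let $K\subseteq\Omega\subseteq R^n$ be non-empty compact sets, with $\Omega$ convex. We seek $f^*=\min f(K)$, and may evaluate $f$ anywhere in $\Omega$. After rescaling, $\Omega$ lies in the unit ball and $f\in L(1)$, that is, $|f(x)-f(x')|\le\|x-x'\|$ on $\Omega$. We write $B(z,r)$ for a closed Euclidean ball. Unless otherwise stated, the positive constants $c$, $C$, and those in $O(\cdot)$, depend only on $n$.

### 2.1. AN INFORMAL REVIEW

Fix a level $y$. The cone removed by an evaluation at $z$ meets this level in the ball $B(z,f(z)-y)$. Call a ball $B(z,r)$ *removable* if $r\le f(z)-y$. To prove that $f^*\ge y$ we must cover $K$ by removable balls. A ball inside a removable ball is again removable.

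We shall keep two lists, one of points still to be covered and one of balls which might belong to a best cover. Suppose that a ball $G$ contains many of the points and lies inside many of the balls. One evaluation, at its centre, decides whether $G$ is removable. If it is, the points in $G$ are covered. If it is not, no ball containing $G$ is removable. Either way one list becomes shorter. The difficulty is to show that a good $G$ exists.

### 2.2. A FORMAL REVIEW

DEFINITION 2.1. Let $Z\subseteq\Omega$ be a finite set of evaluation points.

1. The *envelope* is $F_Z(x)=\max_{z\in Z}\{f(z)-\|x-z\|\}$.
2. The *bounds* are $\beta=\min F_Z(K)$ and $\alpha=\min f(Z\cap K)$. The *variation* is $\alpha-\beta$.
3. The *best $N$-point bound* $\beta_N^*$ is the maximum of $\beta$ over all $Z$ with $|Z|\le N$.
4. The set $Z$ is *$\epsilon$-localising* if $F_Z\ge\min\{f-\epsilon,\ f^*+\epsilon\}$ on $K$. The least size of such a set is $N_\epsilon(f)$.

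The envelope belongs to $L(1)$ and agrees with $f$ on $Z$. Hence no method can deduce a better lower bound than $\beta$ from the same evaluations. An $\epsilon$-localising set gives $\beta\ge f^*-\epsilon$, and its localisation $\{x\in K:F_Z(x)\le f^*\}$ contains only $\epsilon$-optimal points.

THEOREM 2.1. *Let $n\ge2$ and $0<\epsilon\le1$, and put*
$$R=C\,\epsilon^{-\gamma_n}\,(\log(2/\epsilon))^{2(n+1)(n+2)}.$$
*There is a deterministic algorithm, depending only on $K$, $\Omega$ and $\epsilon$, which for every $f\in L(1)$*

(i) *reaches $\beta\ge\beta_N^*-2\epsilon$ within $NR$ evaluations, for every $N\ge1$, and*

(ii) *reaches $\alpha-\beta\le2\epsilon$ within $N_\epsilon(f)R$ evaluations.*

THEOREM 2.2. *Let $n\ge3$, let $K=\Omega$ be the unit ball, and let $\epsilon$ be sufficiently small. For every algorithm, deterministic or randomised, there is an $f\in L(1)$ with $\beta_2^*=f^*=0$ and $N_\epsilon(f)\le C$ on which, with probability at least $1/2$, the algorithm has $\beta\le-3\epsilon$ after $\lfloor c\,\epsilon^{-\gamma_n}\rfloor$ evaluations.*

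So the exponent is optimal in both parts of Theorem 2.1. The need for a power of $1/\epsilon$ is not special to round domains.

THEOREM 2.3. *Let $n\ge3$ and $k=\lfloor(n-1)/2\rfloor$, and let $K=\Omega$ be any convex body. For sufficiently small $\epsilon$ and every algorithm, there are $f\in L(1)$ and $N$ with $\beta_N^*=f^*=0$ such that, with probability at least $1/2$, the algorithm has $\beta\le-3\epsilon$ after $\lfloor cN\epsilon^{-k/7}\rfloor$ evaluations. Here the constants may depend on $K$.*

## 3. Bisection

Say that $B(z,r)$ *holds $x$ with margin $h$* if $\|x-z\|\le r-h$.

THEOREM 3.1. *Let $n\ge2$ and $0<h\le1$. Let $\mu$ be the uniform probability measure on a finite set $P\subset R^n$, and $\nu$ a probability measure on a finite family of balls of radius at most $3$. Let $I$ be the $(\mu\times\nu)$-measure of the pairs $(x,B)$ in which $B$ holds $x$ with margin $h$. Put $\Lambda=\log_2(4|P|/h)$. Then some ball $G$ satisfies*
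$$\min\{\mu(G),\ \nu\{B:B\supseteq G\}\}\ \ge\ c\,h^{\gamma_n}\Lambda^{-(2n^2+6n+2)}\,I. \tag{2}$$

The exponent arises as follows. Put $d=n-1$. The balls whose boundaries contain a given $k$-dimensional sphere form a family with $d-k$ parameters. With margin $h$, an intermediate ball can serve points spread over a distance $a$ and balls spread over an angle $b$, provided $ab$ is about $h$. We must therefore balance $a^{-k}$ groups of points against $b^{-(d-k)}$ groups of balls. This gives $h^{-k(d-k)/d}$, and
$$\gamma_n=\max_{k=0,\dots,d}k(d-k)/d.$$

We show that no configuration is substantially worse. The proof uses discrete forms of two classical ideas: the cone criterion for a set to lie on a Lipschitz graph [8, Ch. 15], and Zajíček's covering of the singular points of a convex function by Lipschitz surfaces [14]. Intermediate elements for the coordinatewise order, in place of inclusion of balls, are studied in [2].

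By a change of scale we may assume that all radii are at most $1/2$. Let $\eta$ be the maximum of the left side of (2) over all balls $G$. Thus
$$\mu(G)>\eta\quad\text{implies}\quad\nu\{B:B\supseteq G\}\le\eta. \tag{3}$$
We bound $I$ in terms of $\eta$. The *mass* of a set of pairs is its $(\mu\times\nu)$-measure. Two parameters will be fixed later: $\theta\in(0,1/8]$, depending only on $n$, and $\lambda\in(0,1)$.

### 3.1. CONTACTS AND THEIR WIDTHS

Let $\sigma$ be one of the $O(\Lambda)$ numbers $h(1.01)^i\le1/2$, $i\ge0$, and put $\tau=\sigma/100$. For $B=B(z,r)$ define
$$B^-=\{x\in P: r-\|x-z\|\ge\sigma\},\qquad T_B=\{x\in B^-: r-\|x-z\|\le\sigma+\tau\}.$$
A pair $(x,B)$ with $x\in T_B$ is a *contact*. Every pair counted in $I$ is a contact for some $\sigma$. For each $\sigma$,
$$\sum_B\nu(B)\mu(B^-)\le I. \tag{4}$$
We keep $\sigma$ fixed until the last step of the proof.

The *scales* are the $O(\Lambda)$ numbers $2^i\sigma\le2$, $i\ge0$. A contact $(x,B)$ is *heavy* at scale $a$ if $\mu(T_B\cap B(x,a))>\eta$.

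If a contact is heavy at no scale, then $\mu(T_B)\le\eta$. Such contacts have total mass at most $\eta$. If it is heavy at scale $\sigma$, apply (3) to $B(x,\sigma)$, which lies in every ball in contact with $x$. Such contacts also have total mass at most $\eta$.

Every other contact has a *width*, the scale $a$ such that it is heavy at $2a$ but not at $a$. For such a contact put
$$\rho=\|z-x\|,\qquad u=(z-x)/\rho,\qquad b=\tau/a,$$
and call $u$ its *direction*. Some point of $T_B$ is further than $a$ from $x$. Hence $a<1$ and $100\tau\le a<2\rho+\tau$, so $\rho>\tau$.

LEMMA 3.1. *Consider only contacts of width $a$.*

(i) *A set of points in contact with one ball, and of diameter at most $a$, has $\mu$-measure at most $\eta$.*

(ii) *A set of balls in contact with one point, whose directions form a set of diameter at most $b$, has $\nu$-measure at most $\eta$.*

*Proof.* Part (i) holds because the contacts are not heavy at $a$.

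For (ii), let $x$ be the point, and choose from the set a ball $B=B(z,r)$ with least $\rho$. Define $t\in(0,\rho)$ by $a^2(\rho-t)=\rho\tau t$. Put $g=x+tu$ and $G=B(g,t+\sigma/2)$.

Let $x'\in T_B\cap B(x,2a)$, and let $x''$ be its radial projection onto the sphere of radius $\rho$ about $z$. Then $\|x'-x''\|\le\tau$ and $\|x''-x\|\le3a$, so
$$\|x''-g\|^2=t^2+\frac{\rho-t}{\rho}\|x''-x\|^2\le t^2+9\tau t\le(t+5\tau)^2.$$
Thus $x'\in G$. Since the contact is heavy at $2a$, we have $\mu(G)>\eta$.

Any ball in the set has the form $B(z',r')$ with $z'=x+\rho'u'$, $\rho'\ge\rho$ and $r'\ge\rho'+\sigma$. Now $\rho'tb^2=\tau\rho'(1-t/\rho)\le\tau(\rho'-t)$, so
$$\|z'-g\|^2=(\rho'-t)^2+\rho't\|u-u'\|^2\le(\rho'-t+\tau/2)^2.$$
Hence this ball contains $G$, and (3) applies. ∎

### 3.2. DENSE CONTACTS AND SIGNATURES

A contact $(x,B)$ is *dense* if, at every scale $\ell$,
$$\mu(T_B\cap B(x,\theta\ell))\ge\lambda\,\mu(B^-\cap B(x,3\ell)). \tag{5}$$

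LEMMA 3.2. *The contacts which are not dense have mass $O(\lambda\Lambda I)$.*

*Proof.* Fix $B$ and $\ell$, and take a maximal $\theta\ell$-separated set among the points of $T_B$ where (5) fails. The balls of radius $\theta\ell$ about its members cover all these points, and the balls of radius $3\ell$ have bounded overlap. So the failing points have measure $O(\lambda\mu(B^-))$. Sum over $\ell$ and use (4). ∎

For a contact $(x,B)$ having a width, put $\kappa=1/(2\rho)$ and
$$L_B(v)=u\cdot v-\kappa\|v\|^2=\frac{\rho^2-\|x+v-z\|^2}{2\rho}.$$
Define $\phi_B$ on $P$ to be $1$ on $B^-\setminus T_B$, $1/2$ on $T_B$, and $0$ elsewhere. Points with $\phi_B>0$ are within $\rho+\tau$ of $z$, and points with $\phi_B<1$ are at least $\rho-\tau$ from $z$. Since $\rho>\tau$,
$$L_B(v)\ge-2\tau\ \text{ if }\phi_B(x+v)>0,\qquad L_B(v)\le\tau\ \text{ if }\phi_B(x+v)<1. \tag{6}$$

DEFINITION 3.1. The *signature* of such a contact at scale $\ell$ consists of the integer power $m$ of $2$ for which $m\le\mu(B^-\cap B(x,2\ell))<2m$, together with the integer parts of the $n+1$ coordinates of
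$$\frac1{\theta\lambda m}\int_{\|v\|\le2\ell}\phi_B(x+v)\Big(\frac v\ell,\frac{\|v\|^2}{\ell^2}\Big)\,d\mu(x+v).$$

As $x\in B^-$, we have $m>1/(2|P|)$. So there are $O(\Lambda\lambda^{-(n+1)})$ possible signatures at each scale.

The next lemma says that two balls with the same signature have nearby boundaries at the dense contacts. The numbered constants $C_1,C_2,C_3$ below do not depend on $\theta$.

LEMMA 3.3. *Let $(x,B)$ and $(x,B')$ have the same signature at scale $\ell$, and put $p=u-u'$ and $q=\kappa-\kappa'$. If $(x+w,B)$ is a dense contact and $\|w\|\le\ell$, then*
$$\big|p\cdot w-q\|w\|^2\big|\le C_1\big(\theta\|p\|\ell+\theta|q|\ell^2+\tau/\lambda\big).$$

*Proof.* Write $\Delta=L_B-L_{B'}$ and $S=\|p\|\ell+|q|\ell^2$, and regard $\Delta$ as a function of the point $x+v$. On $P$ we claim that
$$(\phi_B-\phi_{B'})\Delta\ \ge\ \tfrac12|\Delta|\,\mathbf 1_{T_B}-6\tau\,\mathbf 1_{B^-\cup B'^-}. \tag{7}$$
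Where $\phi_B>\phi_{B'}$, (6) gives $\Delta\ge-3\tau$, so $\Delta\ge|\Delta|-6\tau$. Since $\phi_B-\phi_{B'}$ is $1/2$ or $1$, (7) follows. The case $\phi_B<\phi_{B'}$ is the same with $-\Delta$ for $\Delta$. Where both equal $1/2$, (6) gives $|\Delta|\le3\tau$, and the right side is negative. Where both equal $0$ or both equal $1$, the point is outside $T_B$ and (7) is clear.

Integrate (7) over $B(x,2\ell)$. Equality of the signatures bounds the left side by $\sqrt n\,\theta\lambda mS$. Therefore
$$\int_{T_B\cap B(x,2\ell)}|\Delta|\,d\mu\le2\sqrt n\,\theta\lambda mS+48\tau m.$$
The set $T_B\cap B(x+w,\theta\ell)$ lies in $B(x,2\ell)$. By (5) its measure is at least $\lambda m$, because $B(x+w,3\ell)\supseteq B(x,2\ell)$. It thus contains a point at which $|\Delta|\le2\sqrt n\,\theta S+48\tau/\lambda$. On $B(x,2\ell)$ the function $\Delta$ has Lipschitz constant at most $4S/\ell$, so moving to $x+w$ adds at most $4\theta S$. ∎

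### 3.3. PINNED AND LOOSE CONTACTS

Fix a width $a$ and an integer $k$ with $1\le k\le d$. Write $\hat v=v/\|v\|$, and $\pi_V$ for orthogonal projection onto a subspace $V$.

DEFINITION 3.2. A dense contact $(x,B)$ of width $a$ is *pinned* if there are dense contacts $(x+v_i,B)$, $i=0,\dots,k$, such that for $i=1,\dots,k$,
$$a\le\|v_i\|\le\theta\|v_0\|,\qquad \operatorname{dist}\big(\hat v_i,\operatorname{span}\{u,v_1,\dots,v_{i-1}\}\big)\ge\tfrac12.$$
The other dense contacts of width $a$ are *loose*.

We count loose contacts ball by ball, and pinned contacts point by point.

LEMMA 3.4. *The loose contacts have mass $O(a^{-(k-1)}\eta)$.*

*Proof.* Fix $B$. Let $Y$ be the set of points in loose contact with it, and $H$ the diameter of $Y$. Split $Y$ into $O(1)$ parts of diameter at most $\theta H/2$.

Given $x\in Y$, choose $x+v_0\in Y$ with $\|v_0\|\ge H/2$. Consider the vectors $v=x'-x$, where $x'$ is in the same part as $x$ and $\|v\|\ge a$. They satisfy $\|v\|\le\theta\|v_0\|$. Select $v_1,v_2,\dots$ from them greedily, subject to the distance condition of Definition 3.2. As the contact is loose, the selection stops with at most $k-1$ vectors. So there is a subspace $V$ containing $u$, of dimension at most $k$, with $\operatorname{dist}(\hat v,V)<1/2$ for all these $v$.

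By (6), and since $H\le2(\rho+\tau)\le4\rho$,
$$|u\cdot\hat v|\le\kappa\|v\|+2\tau/a\le\theta+1/50<1/4.$$
Thus $W_x=V\cap u^\perp$ has dimension at most $k-1$, and $\|\pi_{W_x}\hat v\|\ge3/4$.

Split each part into $O(1)$ classes, within which the projections $\pi_{W_x}$ differ by at most $1/4$ in norm. Let $W$ be one of the subspaces of a class. For $x,x'$ in that class,
$$\|x-x'\|\ge a\quad\text{implies}\quad\|\pi_W(x-x')\|\ge a/2.$$
Cover the projection of the class by $O(a^{-(k-1)})$ sets of diameter $a/3$. The points over each set have diameter at most $a$, and so measure at most $\eta$, by Lemma 3.1(i). Now integrate over $B$. ∎

LEMMA 3.5. *If $\theta$ is small enough, the pinned contacts have mass*
$$O\big(\Lambda^{2n}\lambda^{-n(n+2)}\,b^{-(d-k)}\eta\big).$$

*Proof.* Fix $x$. For each ball in pinned contact with $x$, choose vectors $v_0,\dots,v_k$ as in Definition 3.2, and scales $\ell_i$ with $\ell_i/2<\|v_i\|\le\ell_i$. Partition the unit sphere into $O(1)$ cells of diameter at most $\theta$. Classify the balls by the scales $\ell_i$, the signatures of $(x,B)$ at these scales, and the cells containing $u,\hat v_1,\dots,\hat v_k$. Since $k+1\le n$, there are $O(\Lambda^{2n}\lambda^{-n(n+1)})$ classes.

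Take $B,B'$ in one class, with $p,q$ as in Lemma 3.3, and let the $v_i$ be those of $B$. Suppose $C_1\theta\le1/8$. The lemma, applied to $v_0$, gives
$$\tfrac14|q|\ell_0^2\le\|p\|\ell_0+\tfrac18(\|p\|\ell_0+|q|\ell_0^2)+C_1\tau/\lambda.$$
Hence $|q|\ell_0^2\le9\|p\|\ell_0+8C_1\tau/\lambda$. For $i\ge1$ we have $\ell_i\le2\theta\ell_0$, and so
$$|q|\ell_i^2\le18\theta\|p\|\ell_i+8C_1\tau/\lambda.$$
Apply the lemma to $v_i$, use this inequality, and divide by $\|v_i\|\ge\max\{a,\ell_i/2\}$. We obtain
$$|p\cdot\hat v_i|\le C_2(\theta\|p\|+b/\lambda),\qquad i=1,\dots,k.$$
Taking $C_2\ge1$, the same bound holds for $|p\cdot u|=\|p\|^2/2\le\theta\|p\|$.

With $C_2+1$ in place of $C_2$, these bounds remain true when $u,\hat v_1,\dots,\hat v_k$ are replaced by the vectors of one fixed member of the class. Those unit vectors have Gram determinant at least $4^{-k}$. If $V$ is their span, it follows that
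$$\|\pi_Vp\|\le C_3(\theta\|p\|+b/\lambda).$$
Now fix $\theta=\min\{1/8,\ 1/(8C_1),\ 1/(2C_3)\}$. Any two directions in the class then satisfy
$$\|u-u'\|\le2\|\pi_{V^\perp}(u-u')\|+2C_3b/\lambda.$$

The space $V^\perp$ has dimension $d-k$. So the directions in the class are covered by $O(b^{-(d-k)})$ sets of diameter $O(b/\lambda)$, and hence by $O(\lambda^{-n}b^{-(d-k)})$ sets of diameter at most $b$. Apply Lemma 3.1(ii) to each, sum over the classes, and integrate over $x$. ∎

*Proof of Theorem 3.1.* Since $ab=\tau$, for $i=0,\dots,d$ we have
$$\min\{a^{-i},b^{-(d-i)}\}\le(a^{-i})^{(d-i)/d}(b^{-(d-i)})^{i/d}=\tau^{-i(d-i)/d}\le\tau^{-\gamma_n}.$$
For each width $a$, let $k$ be the least positive integer with $a^{-k}\ge b^{-(d-k)}$. Then $k\le d$, because $a<1$. Taking $i=k$ and $i=k-1$ shows that $b^{-(d-k)}$ and $a^{-(k-1)}$ are both at most $\tau^{-\gamma_n}=O(h^{-\gamma_n})$.

Add the masses of the contacts which have no width, are not dense, are loose or are pinned, over all $\sigma$ and $a$. This gives
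$$I\le C\lambda\Lambda^2I+C\Lambda^{2n+2}\lambda^{-n(n+2)}h^{-\gamma_n}\eta,$$
where we may take $C\ge1$. The choice $\lambda=1/(2C\Lambda^2)$ proves (2). ∎

## 4. Performance

Theorem 3.1 is useful when $I$ is not too small. We keep $I$ above $1/(2N)$ by doubling weights, a device taken from Littlestone [7] and from Brönnimann and Goodrich [4].

Put $h=\epsilon/6$. Choose $h$-nets of $K$ and $\Omega$, contained in these sets and of size $O(h^{-n})$. Let $\mathcal B$ consist of all balls centred in the net of $\Omega$ whose radius is a positive multiple of $h$ not exceeding $3$. From now on, "holds" means holds with margin $h$.

ALGORITHM 4.1. (Test of level $y$ with budget $N$).

*Initial step:* Let $P$ be the net of $K$. Give each ball of $\mathcal B$ weight $1$.

*Iterative step:* If $P$ is empty, stop with outcome *proved*. If more than $6N\ln|\mathcal B|$ doublings have been made, stop with outcome *abandoned*. Otherwise let $W$ be the total weight, and do one of the following.

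1. *Double.* If, for some $x\in P$, the balls holding $x$ have total weight at most $W/(2N)$, evaluate $f(x)$. If $f(x)\le y+\epsilon$, stop with outcome *found*. If not, double the weights of these balls.
2. *Bisect.* If there is no such $x$, apply Theorem 3.1 to $P$ and the normalised weights, to obtain $G=B(g,t)$ with $g\in\Omega$. Evaluate $f(g)$. If $f(g)-t\ge y-4h$, delete the points of $G$ from $P$. If not, give weight zero to every ball containing $G$.

We may require $g\in\Omega$ because replacing $g$ by its nearest point in $\Omega$ does not increase its distance from any point of $P$ or from any centre.

LEMMA 4.1. (i) *The test makes $O(N\epsilon^{-\gamma_n}(\log(2/\epsilon))^{2n^2+6n+3})$ evaluations.*

(ii) *If the outcome is "proved" then $\beta\ge y-5h$. If it is "found" then $\alpha\le y+\epsilon$.*

(iii) *Suppose some $Z$ with $|Z|\le N$ has $F_Z(x)\ge y$ at every $x\in K$ with $f(x)>y+\epsilon$. Then the test is not abandoned.*

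*Proof.* (i) A doubling multiplies $W$ by at most $1+1/(2N)$. All doublings together therefore multiply it by at most $2|\mathcal B|^3$. At a bisection $I>1/(2N)$, so either $|P|$ or $W$ is multiplied by at most $1-\eta_0$, where
$$\eta_0=cN^{-1}\epsilon^{\gamma_n}(\log(2/\epsilon))^{-(2n^2+6n+2)}.$$
Both $|P|$ and $W$ are positive integers before each bisection. Hence there are $O(\eta_0^{-1}\log(2/\epsilon))$ bisections. Step 1 is taken $O(N\log(2/\epsilon))$ times.

(ii) The envelope is at least $y-4h$ at every deleted point. If the whole net is deleted, it is at least $y-5h$ on $K$. The second statement is immediate.

(iii) For each $z\in Z$ with $f(z)\ge y$, put $s=\min\{f(z)-y,2\}$. Choose $B_z=B(\bar z,r)\in\mathcal B$ with $\|\bar z-z\|\le h$ and $s+2h\le r\le s+3h$. If $B(g,t)\subseteq B_z$, then
$$f(g)-t\ge f(\bar z)-r\ge f(z)-s-4h\ge y-4h.$$
So $B_z$ is never given weight zero.

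A point $x$ which causes a doubling has $F_Z(x)\ge y$, and is therefore held by some $B_z$. After $T\ge1$ doublings, some $B_z$ has been doubled at least $T/N$ times, whence
$$2^{T/N}\le W\le|\mathcal B|\,e^{T/(2N)}.$$
Since $\ln2-1/2>1/6$, this gives $T\le6N\ln|\mathcal B|$. ∎

ALGORITHM 4.2. (Bisection with spherical cones).

*Initial step:* Evaluate $f$ at some $x_0\in K$, and set $N=1$.

*Iterative step:* Set $y^-=f(x_0)-2$ and $y^+=f(x_0)$. While $y^+-y^->h$, test the level $y=(y^-+y^+)/2$ with budget $N$, replacing $y^-$ by $y$ if the outcome is "proved", and $y^+$ by $y$ otherwise. Then stop if $\alpha-\beta\le2\epsilon$. If not, double $N$ and repeat.

*Proof of Theorem 2.1.* Each iteration makes $O(\log(2/\epsilon))$ tests. By Lemma 4.1(i), the iterations up to and including the first with budget at least $N$ use at most $NR$ evaluations.

Throughout an iteration $\beta\ge y^--5h$, so at its end
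$$\beta\ge y^+-\epsilon. \tag{8}$$
If the algorithm stops, then $\beta\ge f^*-2\epsilon\ge\beta_N^*-2\epsilon$ for every $N$, and both conclusions hold. Suppose it does not stop. By (8), $\alpha>y^++\epsilon$. So $y^+$ is neither its initial value nor a level with outcome "found", and the test at $y^+$ was abandoned.

If the budget is at least $N$, Lemma 4.1(iii) forces $y^+>\beta_N^*$. With (8), this proves (i).

If the budget is at least $N_\epsilon(f)$, take a smallest $\epsilon$-localising set $Z$. By (8), $y^+\le f^*+\epsilon$. Hence $F_Z\ge y^+$ wherever $f>y^++\epsilon$ on $K$, which contradicts Lemma 4.1(iii). So the algorithm stops, and (ii) follows. ∎

REMARKS. (i) The proof in §3 applies (3) only to the balls $B(x,\sigma)$ and those built in Lemma 3.1. These lie in an explicit list of $O(|P||\mathcal B|\Lambda^2)$ balls, which can be searched for $G$. Given the nets, the overhead per evaluation is thus polynomial in $1/\epsilon$ for fixed $n$. We have not tried to economise on overheads, constants or logarithms.

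(ii) In Theorem 2.1(ii), $N_\epsilon(f)$ cannot be replaced by the least number of evaluations giving small variation. On the unit ball, take $f(x)=\max\{1-\|x\|,\min\{3\epsilon,\|x-p\|\}\}$, where $p$ is an unknown unit vector. Evaluations at $0$ and $p$ give variation zero. An algorithm learns nothing from an evaluation except through its being within $3\epsilon$ of $p$, and to find such a point takes order $\epsilon^{-(n-1)}$ attempts.

## 5. Optimality

Our test functions are distance functions, lowered slightly away from their zero set, into which a few cones of full height are inserted at random. An algorithm must either find one of these cones or cover the zero set in small pieces.

Let $X\subseteq K$ be non-empty and compact, and put $D(x)=\operatorname{dist}(x,X)$. Let $\delta=3\epsilon$ and $t_0\ge2\delta$. Let $\mathcal H$ be a random finite family of balls whose interiors miss $X$. Define
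$$f_0=\max\{\min\{D,t_0\},\,D-\delta\},\qquad f(x)=\max\Big\{f_0(x),\ \max_{B(z,r)\in\mathcal H}(r-\|x-z\|)\Big\}.$$
Both functions are $1$-Lipschitz on $R^n$, and $0\le f_0\le f\le D$. Thus $f^*=0$.

Say that $x$ *touches* $p\in X$ if $\|x-p\|<\min\{D(x),t_0\}+\delta$. Say that $x$ *sees* $\mathcal H$ if $D(x)>t_0$ and $B(x,D(x)-\delta)$ lies in a member of $\mathcal H$. The next lemma uses Yao's averaging argument [13].

LEMMA 5.1. *Suppose that no $T$ points together touch all of $X$, and that each fixed $x\in R^n$ sees $\mathcal H$ with probability at most $1/(2T)$. Then every algorithm has, for some realisation of $f$, probability at least $1/2$ that $\beta\le-\delta$ after $T$ evaluations.*

*Proof.* If $f(x)\ne f_0(x)$, then some member of $\mathcal H$ satisfies
$$D(x)\ge r-\|x-z\|>f_0(x)\ge D(x)-\delta,$$
so $x$ sees $\mathcal H$. Fix the random choices of the algorithm and run it on $f_0$ for $T$ evaluations. With probability at least $1/2$ none of these points sees $\mathcal H$, and the run on $f$ is then the same.

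Some $p\in X$ is untouched. For every evaluated $x$, this and $\|x-p\|\ge D(x)$ give $f_0(x)-\|x-p\|\le-\delta$. So $\beta\le-\delta$. Average over the choices of the algorithm, and then fix $\mathcal H$. ∎

*Proof of Theorem 2.2.* Let $k=\lfloor d/2\rfloor$ and $j=d-k$, so that $\gamma_n=jk/d$. Write $x=(v,w)\in R^{k+1}\times R^j$, and take
$$X=\{(s,0):\|s\|=1\},\qquad t_0=\tfrac14\epsilon^{(j-k)/d}.$$
Fix a finite set $E\subset R^j$ of vectors of length $0.96$, such that every unit vector has inner product at least $0.94$ with one of them. Let $\xi$ be uniform on the ball of radius $0.04$ about the origin of $R^j$. Let $\mathcal H$ consist of the balls with centre $z=(0,\zeta)$ and radius $\rho=\sqrt{1+\|\zeta\|^2}$, where $\zeta=\pm(e+\xi)$ and $e\in E$. Their centres lie in $K$, and their boundaries contain $X$.

*Few evaluations suffice.* We have
$$\rho^2-\|x-z\|^2=1-\|x\|^2+2w\cdot\zeta. \tag{9}$$
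So the balls belonging to $\zeta$ and $-\zeta$ cover $K$, and $\beta_2^*=0$.

For $x\in K$ put $g=1-\|v\|$. Then $D^2=g^2+\|w\|^2$ and $1-\|x\|^2=2g-D^2$, so $D\le\sqrt2$. Some $\zeta$ has $w\cdot\zeta\ge0.9\|w\|$, and for this $\zeta$ the quantity (9) is at least $1.8D-D^2\ge0$. Hence
$$\rho-\|x-z\|\ge\frac{1.8D-D^2}{2\sqrt2}\ge\min\{D/2,\,1/6\}\ge\min\{D-\epsilon,\,\epsilon\}$$
for $\epsilon\le1/6$. The centres therefore form an $\epsilon$-localising set, and $N_\epsilon(f)\le2|E|$.

*Touching.* If $x$ touches $p=(s,0)$, then $D<t_0+\delta\le1/2$, so $\|v\|\ge1/2$. Also
$$D^2+\|v\|\,\|s-\hat v\|^2=\|x-p\|^2<(D+\delta)^2.$$
So $x$ touches only points in a cap of $X$ of radius $O(\sqrt{t_0\epsilon})$. To touch all of $X$ needs at least $c(t_0\epsilon)^{-k/2}$ points, which has order $\epsilon^{-\gamma_n}$.

*Seeing.* Fix $x$ with $D>t_0$, and a nearest point $p=(s,0)$ of $X$. Put $u_0=(x-p)/D$ and $u=(z-p)/\rho$. If $B(x,D-\delta)\subseteq B(z,\rho)$, then
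$$(\rho-D)^2+\rho D\|u-u_0\|^2=\|x-z\|^2\le(\rho-D+\delta)^2.$$
It follows that $\|u-u_0\|^2\le2\delta/t_0$. The map $\zeta\mapsto u=(-s,\zeta)/\sqrt{1+\|\zeta\|^2}$ is bi-Lipschitz on the unit ball. Thus $\zeta$ is confined to a set, determined by $x$, of diameter $O(\sqrt{\epsilon/t_0})$. So $x$ sees $\mathcal H$ with probability $O((\epsilon/t_0)^{j/2})=O(\epsilon^{\gamma_n})$.

Lemma 5.1 now applies with $T=\lfloor c\,\epsilon^{-\gamma_n}\rfloor$. ∎

The test functions for Theorem 2.3 are given in the Appendix.

REMARKS. (i) All the functions in the proof have the same minimum and the same minimisers. Knowing the solution in advance does not reduce the cost of confirming it. Nor does permission to evaluate outside $K$.

(ii) For a fixed polytope in three or more dimensions, such as a cube or a standard domain of [15], our results place the optimal exponent between $\lfloor(n-1)/2\rfloor/7$ and $\gamma_n$. We have not determined it.

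## Appendix: Test Functions on a Convex Body

We prove Theorem 2.3. Constants may now depend on $K$. Let $j=d-k\ge k$ and $m=\epsilon^{-k/7}$. We use the familiar fact that a product of two polytopes can have many more vertices than facets.

**The zero set.** Let $\Sigma$ be the sphere of radius $\sqrt2$ about the origin of $R^{k+1}\times R^{j+1}$, with points $y=(y',y'')$. It contains the product $S^k\times S^j$ of unit spheres. Fix $o=(o',o'')$ in this product. Let $\Phi=(\Phi',\Phi''):R^n\to\Sigma\setminus\{-o\}$ be inverse stereographic projection, scaled and translated so that $\Phi(K)$ contains every point of $\Sigma$ at distance at least $1/2$ from $-o$.

Take a maximal $m^{-1/k}$-separated set $A'\subset S^k$ and a maximal $m^{-1/j}$-separated set $A''\subset S^j$, in geodesic distance. Put
$$X=\Phi^{-1}\big((A'\times A'')\cap B(o,1/10)\big).$$
Then $|X|\ge cm^2$, and $X$ is $3t_0$-separated for some $t_0=c\,\epsilon^{1/7}$. For small $\epsilon$, no point touches two members of $X$.

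**The hidden balls.** Put $\omega=m^{-1/k}$. Let $E$ be a uniformly random rotation of an $\omega/10$-net of $S^k$ having $O(m)$ points. For $e\in E$ with $e\cdot o'\ge0$, form the cap
$$H_e=\{y\in\Sigma: e\cdot y'\ge\max_{a\in A'}e\cdot a\}.$$
The maximum is at least $1/2$, so $H_e$ is at distance at least $1/2$ from $-o$. Hence $\Phi^{-1}(H_e)$ is a ball in $K$, and its interior misses $X$. Do the same for the second factor. Let $\mathcal H$ consist of all these $O(m)$ balls.

**Few evaluations suffice.** Let $y\in\Sigma\cap B(o,1/5)$. One of its two components has norm at least $1$, say the first. At most one $a\in A'$ is at geodesic distance less than $\omega/2$ from $\hat y'$. Consequently, on at least half of the cap of radius $\omega/4$ about $\hat y'$, cut off by a hyperplane through its centre, every point is at least as close to $\hat y'$ as to $A'$. This half contains a cap of radius $\omega/10$, and so some $e\in E$. For this $e$ we have $e\cdot o'\ge0$ and $y\in H_e$.

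Thus $\mathcal H$ covers $\Phi^{-1}(B(o,1/5))$. On the rest of $K$ we have $f\ge D-\delta\ge c$, so $O(1)$ further evaluations make the envelope non-negative there. Hence $\beta_N^*=0$ for some $N=O(m)$.

**Seeing.** Fix $x$ with $D=D(x)>t_0$ and a nearest point $p\in X$. Put $u=(x-p)/D$ and $b=\sqrt{\epsilon/t_0}$. Suppose that $B(x,D-\delta)\subseteq\Phi^{-1}(H_e)$.

The ball $B(x,D-\delta)$ has radius at least $t_0/2$. For each unit vector $w\perp u$ it therefore contains both points
$$p+(\delta+2\epsilon)u\pm\sqrt{\epsilon t_0}\,w.$$
At these points $e\cdot\Phi'$ is at least its value at $p$. Taylor's theorem gives
$$|(e,0)\cdot d\Phi_p(w)|=O(b).$$
Since $\Phi$ is conformal, with dilation bounded below on $K$, the vector $(e,0)$ is within $O(b)$ of the plane $\Pi$ spanned by $\Phi(p)$ and $d\Phi_p(u)$.

The linear functional $\chi(y)=y''\cdot\Phi''(p)$ has norm $1$, vanishes at $(e,0)$, and equals $1$ at $\Phi(p)\in\Pi$. So $(e,0)$ is within $O(b)$ of the line $\Pi\cap\ker\chi$. It follows that $e$ lies in one of two caps of radius $O(b)$ determined by $x$.

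The expected number of points of $E$ in these caps is $O(mb^k)$. The second factor contributes $O(mb^j)$. As $b=O(\epsilon^{3/7})$, the point $x$ sees $\mathcal H$ with probability $O(m^{-2})$.

Lemma 5.1 applies with $T=\lfloor cm^2\rfloor$. Since $N=O(m)$ and $m=\epsilon^{-k/7}$, this proves Theorem 2.3. ∎
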